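# Dynamic Lagrange Multipliers without Concavification: Existence, Uniqueness and a Sharp Integral Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-concave portfolio problems are usually solved by passing to the concave envelope. This can fail when wealth is evaluated at a random time or earns a nonlinear return. We solve such problems on a finite horizon, in a Black-Scholes market with a nonzero risk premium and no portfolio constraints. The utilities of running wealth, consumption and terminal wealth may all be non-concave and discontinuous. They need only be increasing, upper semicontinuous, bounded below and of sublinear power growth, with no satiation at maturity. The return on wealth may be any Lipschitz function that vanishes at zero. Let $F$ be the cumulative weight of running wealth, with a density that is bounded outside every neighborhood of time zero. We prove that there is at most one optimal strategy, and that one exists for all such data if and only if
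$$\int_0^T e^{-\kappa F(t)^2/t}\,\frac{dt}{t}=\infty\quad\text{for every }\kappa>0 .$$
In that case the value function is strictly concave before maturity, and the ratio of the dynamic Lagrange multiplier to the pricing kernel is decreasing. When running utility and return are continuously differentiable in wealth, with locally bounded derivatives, we also obtain a semilinear dual equation and a feedback portfolio.

## 1. Introduction

Continuous-time portfolio theory starts from the problem of Merton (1969, 1971). We study a version of it in which none of the data is assumed concave:
$$
\sup_{(\boldsymbol\pi,c)}\ \mathbb E\left[\int_0^T\big(f(t)U_1(t,X_t)+U_2(t,c_t)\big)\,dt+U_3(X_T)\right]. \tag{1}
$$
Here $\boldsymbol\pi$ is the portfolio, $c$ is the consumption rate, and $X\ge0$ is wealth. Besides trading gains, wealth earns a possibly nonlinear return $b(t,X_t)$. The weight $f$ is typically the density of a random exit time.

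If only terminal wealth matters and $b$ is linear, one replaces $U_3$ by its concave envelope and applies martingale duality; see Carpenter (2000), Bian, Miao and Zheng (2011), Reichlin (2013), and Bichuch and Sturm (2014). For this case Liu, Schied and Shen (2026) connect duality with dynamic programming. They identify the Lagrange multiplier of the problem restarted at $(t,x)$ with the marginal value of wealth, and they show that along the optimal path it is a constant multiple of the pricing kernel. They also observe that an affine piece of the value function would make the Hamiltonian infinite.

Their multiplier is built from a static problem. That construction works because optimal terminal wealth avoids the intervals on which the utility lies below its envelope. A continuous wealth path cannot skip those intervals, so the construction is unavailable for (1). Dehm, Nguyen and Stadje (2020) show that concavification already fails with finitely many random exit dates. With a convex-concave return, even deterministic growth models can have thresholds at which the optimal plan is not unique (Skiba, 1978; Dechert and Nishimura, 1983).

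For concave running utility, Bouchard and Pham (2004) give a duality theory, and Federico, Gassiat and Gozzi (2015) derive a semilinear dual equation. Without concavity, Bayraktar and Young (2010) and Cohen and Young (2016) solve stationary problems with a step penalty explicitly. For a general penalty, the latter paper assumes that the Bellman equation has a convex solution. Campbell, Capponi and Parashar (2026) treat goals with random deadlines through viscosity solutions, with a compact control set.

Our contribution is to show that the dynamic multiplier survives the loss of concavification and can be used to solve (1). Under Assumptions 1-2 below, and with a nonzero risk premium, we prove three results.

1. There is at most one optimal strategy. One exists for all data if and only if $f$ passes an integral test of Kolmogorov type at time zero. Every bounded $f$ passes. The strategy is adapted to the stock prices and uses no randomization.
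2. When the test is passed, the value function is strictly concave before maturity, and the multiplier divided by the pricing kernel is decreasing. This replaces the homogeneity relation of Liu, Schied and Shen.
3. If in addition $U_1$ and $b$ are continuously differentiable in wealth, with locally bounded derivatives, then the value function is differentiable in wealth. Its conjugate solves the equation that Federico, Gassiat and Gozzi found in the concave case, now with a Hamiltonian that is not concave in wealth.

The proof first allows fair lotteries, as in relaxed control (El Karoui, Nguyen and Jeanblanc-Picqué, 1987). The main step compares two relaxed optimizers. Their normalized multipliers differ by a process of finite variation, and a log-Lipschitz bound on the conjugate point turns this into the vanishing of a local time. The argument of Yamada and Watanabe (1971) then removes the lotteries. The use of finite variation and local times to prove pathwise uniqueness goes back to Nakao (1972) and Le Gall (1983).

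Section 2 sets up the model and Section 3 the relaxed problem. Section 4 states the results, Section 5 proves them, and Section 6 gives examples. Two auxiliary proofs are in the appendix.

## 2. Model Setting and Problem Formulation

Let $\mathbf W$ be a $d$-dimensional Brownian motion with its augmented filtration. There are $d$ stocks with a constant invertible volatility matrix $\boldsymbol\sigma$ and constant excess returns $\boldsymbol\sigma\boldsymbol\theta$. Throughout we assume $\vartheta:=\|\boldsymbol\theta\|_2>0$, and we put
$$
B_t=\frac{\boldsymbol\theta^\top\mathbf W_t}{\vartheta},\qquad \xi_t=e^{-\vartheta B_t-\vartheta^2t/2},\qquad Z_{t,s}=\frac{\xi_s}{\xi_t},\qquad d\mathbb Q=\xi_T\,d\mathbb P .
$$

A strategy is a progressively measurable pair $(\boldsymbol\pi,c)$ with $c\ge0$ and $\int_0^T(\|\boldsymbol\pi_t\|_2^2+c_t)\,dt<\infty$. Strategies that agree $dt\otimes d\mathbb P$-a.e. are identified. Wealth follows
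$$
dX_t=\big(b(t,X_t)-c_t\big)\,dt+\boldsymbol\pi_t^\top\boldsymbol\sigma\,(\boldsymbol\theta\,dt+d\mathbf W_t),\qquad X_0=x_0>0. \tag{2}
$$
The supremum in (1) runs over the strategies with $X\ge0$. A bank account with rate $r$ corresponds to $b(t,x)=rx$, which is why $\xi$ carries no discount factor.

All data are Borel, and "increasing" and "decreasing" are meant in the weak sense. Fix $K>0$ and $p\in(0,1)$.

**Assumption 1.** The functions $U_1(t,\cdot)$, $U_2(t,\cdot)$ and $U_3$ are increasing and upper semicontinuous on $[0,\infty)$, and their values at $x$ lie in $[0,K(1+x^p)]$. The function $U_3$ has no maximum.

**Assumption 2.**

(i) $b(t,0)=0$, and $0\le b(t,x')-b(t,x)\le K(x'-x)$ for $x\le x'$.

(ii) $f\ge0$ is integrable on $[0,T]$ and bounded on $[\delta,T]$ for every $\delta>0$.

We write $F(t)=\int_0^tf(s)\,ds$. Monotonicity of $b$ is only a normalization: if $b$ is $K$-Lipschitz, replacing $(X_t,c_t)$ by $e^{Kt}(X_t,c_t)$ makes it increasing.

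To model a random horizon, let $\zeta>0$ be independent of $\mathbf W$, with density $f$ on $(0,T]$ and $F(T)<1$. Maximizing $\mathbb E[U(X_{\zeta\wedge T})]$ is then Problem (1) with $U_1=U$, $U_2=0$ and $U_3=(1-F(T))U$.

## 3. Preliminary Analysis and Methodological Foundations

Let $V_2(t,y)=\sup_{a\ge0}\{U_2(t,a)-ay\}$ for $y>0$, let $I_2(t,y)$ be the smallest maximizer, and let $U_2^{**}(t,\cdot)$ be the concave envelope. Define $V_3$ and $U_3^{**}$ likewise. The point $I_2(t,y)$ also maximizes $U_2^{**}(t,a)-ay$. For each $t$ it is the only such maximizer, except for countably many $y$. Set
$$\ell(t,x,a)=f(t)U_1(t,x)+U_2^{**}(t,a).$$

**Definition 3.1.** A *relaxed plan* for $(t,x)\in[0,T]\times[0,\infty)$ consists of a space with a filtration $(\mathcal G_s)_{t\le s\le T}$ satisfying the usual conditions, a $\mathcal G$-Brownian motion $B$, a càdlàg adapted $X\ge0$ and a progressively measurable $c\ge0$, such that $\mathbb E[X_t]\le x$ and
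$$X+\int_t^{\cdot}\big(c_s-b(s,X_s)\big)\,ds \tag{3}$$
is a local supermartingale under $d\mathbb Q=Z_{t,T}\,d\mathbb P$. Its reward is $\mathbb E[\int_t^T\ell(s,X_s,c_s)\,ds+U_3(X_T)]$. The supremum of the rewards is $u(t,x)$.

A relaxed plan may use fair lotteries and may discard money. Every strategy in (1) gives a relaxed plan with at least the same reward. Since $b\ge0$, freezing wealth and ending consumption at a stopping time gives another relaxed plan.

Since $b(s,x)\le Kx$, the process $e^{-K\cdot}X+\int_t^\cdot e^{-Ks}c_s\,ds$ is a nonnegative $\mathbb Q$-supermartingale. Hence (3) is a true supermartingale. With Hölder's inequality we also get
$$
\mathbb E^{\mathbb Q}\Big[X_s+\int_t^Tc\Big]\le Cx,\qquad \mathbb E\Big[X_s^{p'}+\int_t^Tc^{p'}\Big]\le C_{p'}x^{p'}\quad(0<p'<1). \tag{4}
$$
Constants $C$ may change from line to line. The next two lemmas are proved in the appendix.

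**Lemma 3.2.** Suppose that Assumptions 1-2 hold.

(a) The supremum $u(t,x)$ is attained. The function $u(t,\cdot)$ is concave, continuous and strictly increasing, $0\le u(t,x)\le C(1+x^p)$, and $u(T,\cdot)=U_3^{**}$.

(b) For every relaxed plan, $G:=u(\cdot,X)+\int_t^\cdot\ell(s,X_s,c_s)\,ds$ is a $\mathbb P$-supermartingale with $\mathbb E[G_t]\le u(t,x)$. For an optimal plan it is a martingale with mean $u(t,x)$.

The test that decides existence is
$$
\int_0^T\exp\Big(-\kappa\frac{F(t)^2}{t}\Big)\frac{dt}{t}=\infty\qquad\text{for every }\kappa>0. \tag{T}
$$
It holds whenever $F(t)=O(\sqrt t)$, and in particular for bounded $f$. Its meaning is given by a variant of Kolmogorov's test. Put $\omega(t,s)=|F(s)-F(t)|+|s-t|^{1/2}$ and $t_n=2^{-n}T$.

**Lemma 3.3.** If (T) holds, then $\liminf_n(\xi_{t_n}-1)/\omega(0,t_n)=-\infty$ a.s. If (T) fails, then $F(t)/\sqrt t\to\infty$ as $t\downarrow0$, and $\sup_{0<t\le T}|\xi_t-1|/F(t)<\infty$ a.s.

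## 4. Main Results

**Definition 4.1.** The *conjugate function* is $v(t,y)=\max_{x\ge0}\{u(t,x)-xy\}$ for $y>0$. When the maximizer is unique, it is the *conjugate point* $i(t,y)$. The *dynamic Lagrange multiplier* $\lambda(t,x)\in(0,\infty]$ is the right derivative of $u(t,\cdot)$ at $x$.

The first theorem settles existence and uniqueness.

**Theorem 4.2.** Suppose that Assumptions 1-2 hold.

(i) For every $x_0>0$, Problem (1) has value $u(0,x_0)$ and at most one optimal strategy.

(ii) If (T) holds, an optimal strategy exists for every $x_0>0$, and $u(t,\cdot)$ is strictly concave for every $t\in[0,T)$. The optimal wealth processes $X,X'$ for $x_0<x_0'$ satisfy
$$X\le X',\qquad \mathbb E^{\mathbb Q}[X'_t-X_t]\le e^{Kt}(x_0'-x_0).$$

(iii) Suppose that (T) fails. Let $b=0$, $U_2=0$, $U_1(t,x)=0$ for $x<1$, and $U_1(t,1)=1$. Then there is $\varepsilon_0>0$ such that no optimal strategy exists for any $x_0\in(1-\varepsilon_0,1)$.

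For a given $f$, condition (T) is therefore necessary and sufficient for (1) to be solvable for all $U_1,U_2,U_3,b$ and $x_0$. Under (T), write $(\boldsymbol\pi^*,c^*)$ for the optimal strategy, $X^*$ for its wealth, and $Y_t=\lambda(t,X_t^*)$.

**Theorem 4.3.** Suppose that Assumptions 1-2 and (T) hold.

(i) We have $X_t^*=i(t,Y_t)>0$ for $t<T$. For all stopping times $\rho\le\tau\le T$,
$$\frac{Y_\tau}{\xi_\tau}\le\frac{Y_\rho}{\xi_\rho}\le\lambda(0,x_0)\quad\text{a.s.}$$

(ii) For almost every $t$, the law of $Y_t$ has no atoms. For almost every $t$, almost surely, $u(t,\cdot)$ is differentiable at $X_t^*$ and $c_t^*=I_2(t,Y_t)$.

For differentiable running data, the decrease of $Y/\xi$ can be computed. Define the Hamiltonian
$$H(t,x,y)=f(t)U_1(t,x)+y\,b(t,x)+V_2(t,y).$$

**Theorem 4.4.** Suppose that Assumptions 1-2 and (T) hold. Suppose also that $U_1(t,\cdot)$ and $b(t,\cdot)$ are $C^1$ on $(0,\infty)$, and that $\partial_xU_1$ is bounded on compact subsets of $[0,T]\times(0,\infty)$.

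(i) For $t<T$, the function $u(t,\cdot)$ is $C^1$ on $(0,\infty)$, so that $\lambda=\partial_xu$. On $[0,T)$,
$$dY_t=-\partial_xH(t,X_t^*,Y_t)\,dt-\vartheta Y_t\,dB_t .$$

(ii) For $t<T$ and $y>0$, we have $i=-\partial_yv$ and
$$v(t,y)=\mathbb E\Big[V_3(yZ_{t,T})+\int_t^TH\big(s,i(s,yZ_{t,s}),yZ_{t,s}\big)\,ds\Big]. \tag{5}$$

(iii) The derivative $\partial_yi$ exists and is continuous on $(0,T)\times(0,\infty)$, and
$$\boldsymbol\pi_t^*=-(\boldsymbol\sigma^\top)^{-1}\boldsymbol\theta\;\lambda(t,X_t^*)\;\partial_yi\big(t,\lambda(t,X_t^*)\big).$$

Equation (5) is the integral form of
$$\partial_tv+\tfrac12\vartheta^2y^2\partial_{yy}v+H(t,-\partial_yv,y)=0 .$$
The utilities $U_2$ and $U_3$ enter only through their conjugates, so they may be concavified. The functions $U_1$ and $b$ enter as they are. For $U_1=U_2=0$ and $b=rx$, part (i) gives $Y_t=\lambda(0,x_0)e^{-rt}\xi_t$, which is the homogeneity relation of Liu, Schied and Shen (2026).

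## 5. Main Proofs

Assumptions 1-2 are in force throughout. Condition (T) is assumed only where stated.

### 5.1. Technical Discussion

Let $q=p/(1-p)$ and $w(y)=1+y^{-q}$. The operator $P_h\varphi(y)=\mathbb E[\varphi(yZ_{0,h})]$ acts on the variable $y$. Lemma 3.2(a) gives $0\le v\le Cw$. If $x$ attains $v(t,y)$, then $v(t,y/2)\ge xy/2$, and so
$$xy+x^p\le Cw(y). \tag{6}$$
The slopes of $v(t,\cdot)$ are the negatives of such maximizers. Therefore
$$|v(t,yz)-v(t,y)|\le C|z-1|(1+z^{-1-q})\,w(y),\qquad z>0. \tag{7}$$

**Lemma 5.1.**

(a) For $0\le t<t+h\le T$,
$$0\le v(t,y)-P_hv(t+h,y)\le C\big(F(t+h)-F(t)+h\big)w(y).$$

(b) The functions $u$ and $v$ are jointly continuous and decreasing in $t$, and $\lambda$ is lower semicontinuous. Moreover, $|u(t,x)-u(s,x)|\le C_n\,\omega(t,s)$ for $x\le n$.

(c) $\lambda(t,0)=\infty$ for $t<T$.

*Proof.* (a) Let $\eta$ be the smallest point attaining $v(t+h,yZ_{t,t+h})$. The pair $X_s=\mathbb E^{\mathbb Q}[\eta\mid\mathcal G_s]$, $c=0$ is a relaxed plan. Lemma 3.2(b) gives $u(t,\mathbb E^{\mathbb Q}\eta)\ge\mathbb E\,u(t+h,\eta)$, and subtracting $y\mathbb E^{\mathbb Q}\eta$ gives the lower bound.

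For the upper bound, let $x$ attain $v(t,y)$ and take an optimal plan for $(t,x)$. Since $G$ is a martingale and (3) is a $\mathbb Q$-supermartingale,
$$
v(t,y)\le P_hv(t+h,y)+\mathbb E\int_t^{t+h}\big(f(s)U_1(s,X_s)+V_2(s,yZ_{t,s})+yZ_{t,s}b(s,X_s)\big)\,ds .
$$
Now use (4), (6) and $V_2\le Cw$.

(b) Holding wealth constant shows that $u$, and hence $v$, decreases in $t$. By (a) and (7), $|v(t,y)-v(s,y)|\le C\omega(t,s)w(y)$.

We have $u(t,x)=\inf_y\{v(t,y)+xy\}$. Testing this infimum at $y+\delta$ gives
$$u(t,x)\le u(s,x)+x\delta+C\omega(t,s)w(\delta)\qquad\text{for every }\delta>0,$$
so $u$ is jointly continuous. As a supremum of difference quotients, $\lambda$ is lower semicontinuous. It is therefore at least some $\delta_n>0$ on $[0,T]\times[0,n]$. On that set the infimum may be restricted to $y\ge\delta_n$, which gives the last estimate.

(c) The only plan for $(t,0)$ is $X=c=0$. Choose $a$ with $U_3(a)>U_3(0)$, and let $A=\{Z_{t,T}<z\}$. Replicating $a\mathbf 1_A$ costs at most $az\mathbb P(A)$ and raises the reward by at least $(U_3(a)-U_3(0))\mathbb P(A)$. Let $z\downarrow0$. ∎

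**Lemma 5.2.** For $0<t<T$, the function $v(t,\cdot)$ is $C^1$, the function $u(t,\cdot)$ is strictly concave, and $i=-\partial_yv$. On each compact subset of $(0,T)\times(0,\infty)$,
$$|i(t,y)-i(t,y')|\le C|y-y'|\log\big(e+|y-y'|^{-1}\big). \tag{8}$$

*Proof.* We use a standard dyadic decomposition. If $|\varphi|\le w$, differentiating the Gaussian kernel in $\log y$ gives $|\partial_y^jP_h\varphi|\le Ch^{-j/2}$ on compact sets, for $j=1,2$ and $h\le T$.

Let $t\in[\delta,T-\delta]$ and $h_k=2^{-k}\delta$. By Lemma 5.1(a), $P_{h_k}v(t+h_k,\cdot)\to v(t,\cdot)$. Hence
$$
v(t,\cdot)=P_{\delta}v(t+\delta,\cdot)+\sum_{k\ge1}\varphi_k,\qquad \varphi_k=P_{h_k}\big[v(t+h_k,\cdot)-P_{h_k}v(t+2h_k,\cdot)\big].
$$
Since $f$ is bounded on $[\delta,T]$, the bracket is bounded by $Ch_kw$. So $|\varphi_k'|\le C2^{-k/2}$ and $|\varphi_k''|\le C$ on compact sets.

Thus $v(t,\cdot)$ is $C^1$, and the increment of its derivative is at most $C\sum_{k\ge0}\min(2^{-k/2},|y-y'|)$. This gives (8). Differentiability of $v(t,\cdot)$ means that the maximizers are unique, so $u(t,\cdot)$ is strictly concave. ∎

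By uniqueness of the maximizer, (6) and continuity of $u$, the function $i$ is continuous on $(0,T)\times(0,\infty)$. It is continuous up to $t=0$ if $u(0,\cdot)$ is strictly concave.

We will use the following consequence of Lemma 3.2 repeatedly. Let $(X,c)$ be optimal for $(t,x)$, and let $(\tilde X,\tilde c)$ be a relaxed plan for $(t,\tilde x)$ with the same filtration and the same $B$. Then
$$\tilde G-G\ \text{ is a càdlàg supermartingale, and }\ \mathbb E[\tilde G_t-G_t]\le u(t,\tilde x)-u(t,x). \tag{9}$$

### 5.2. Proofs of Theorems 4.2(i)-(ii) and 4.3

Fix $x>0$ and an optimal relaxed plan $(X,c)$ for $(0,x)$. Put $Y_s=\lambda(s,X_s)$ and $R_s=Y_s/\xi_s$.

**Lemma 5.3.** For all stopping times $\rho\le\tau\le T$, we have $R_\tau\le R_\rho\le\lambda(0,x)$ a.s.

*Proof.* Let $\eta\ge0$ be bounded and $\mathcal G_\tau$-measurable, and let $M_s=\mathbb E^{\mathbb Q}[\eta\mid\mathcal G_s]$. Since $b$ is increasing, $(X+\varepsilon M,c)$ is a relaxed plan for $(0,x+\varepsilon\mathbb E^{\mathbb Q}\eta)$.

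Since $U_1$ is increasing, (9) shows that $u(s,X_s+\varepsilon M_s)-u(s,X_s)$ is a nonnegative supermartingale. Its initial mean is at most $\varepsilon\lambda(0,x)\mathbb E^{\mathbb Q}\eta$. Sample it at $\rho$ and $\tau$, divide by $\varepsilon$, and let $\varepsilon\downarrow0$. Monotone convergence gives
$$\mathbb E^{\mathbb Q}[\eta R_\tau]\le\mathbb E^{\mathbb Q}[\eta R_\rho]\le\lambda(0,x)\,\mathbb E^{\mathbb Q}[\eta].$$
The claim follows because $\eta$ is arbitrary. ∎

Almost surely, $R$ is therefore decreasing along any given countable family of stopping times. Let $\mathbb D$ be the set of dyadic multiples of $T$ in $[0,T]$, and let $R_{s\pm}$ be the one-sided limits along $\mathbb D$. They lie in $[R_T,\lambda(0,x)]\subset(0,\infty)$. By Fubini's theorem, $R_{s-}=R_s=R_{s+}$ holds $ds\otimes d\mathbb P$-a.e.

**Lemma 5.4.** For almost every $s$, the laws of $Y_s$ and $X_s$ have no atoms, and $c_s=I_2(s,Y_s)$ a.s.

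*Proof.* Take an independent copy $(\xi',R')$ of $(\xi,R)$. The process $\log(\xi_sR_{s+})-\log(\xi'_sR'_{s+})$ is a nondegenerate Brownian motion plus a process of finite variation. By the occupation time formula it spends no time at zero. So for almost every $s$, two independent copies of $Y_s$ differ a.s., and $Y_s$ has no atoms. As $Y_s$ is a function of $X_s$, neither has $X_s$.

Fix $a\ge0$ and a progressive set $\Gamma$ on which $c$ is bounded. Put
$$\gamma=(a-c)\mathbf 1_\Gamma,\qquad g_s=\big(U_2^{**}(s,a)-U_2^{**}(s,c_s)\big)\mathbf 1_\Gamma .$$
By concavity, changing $c$ to $c+\varepsilon\gamma$ with $0<\varepsilon\le1$ raises $U_2^{**}$ by at least $\varepsilon g$. Suppose first that $\Gamma$ lies in a time interval $(s_1,s_2]$. We apply (9) to $(X+\varepsilon M,c+\varepsilon\gamma)$ with a suitable $M\ge0$, and let $\varepsilon\downarrow0$.

- If $\gamma\ge0$, take $M_s=\mathbb E^{\mathbb Q}[\int_s^T\gamma\mid\mathcal G_s]$ and compare the times $s_1$ and $T$. This gives $\mathbb E\int g\le\mathbb E^{\mathbb Q}[R_{s_1}\int\gamma]$.
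- If $\gamma\le0$, take $M_s=-\int_0^s\gamma$ and compare the times $0$ and $s_2$. This gives $\mathbb E\int g\le\mathbb E^{\mathbb Q}[R_{s_2}\int\gamma]$.

Split a general $\Gamma$ according to the sign of $\gamma$ and along dyadic partitions. Summing and refining gives $\mathbb E\int g\le\mathbb E\int Y\gamma$.

Since $\Gamma$ and $a$ are arbitrary, $c_s$ maximizes $U_2^{**}(s,a)-aY_s$ almost everywhere. As $Y_s$ has no atoms, that maximizer is a.s. unique and equals $I_2(s,Y_s)$. ∎

**Lemma 5.5.** (a) If (T) holds, then $u(0,\cdot)$ is strictly concave and $X_0=x$ a.s.

(b) $X_T=X_{T-}$ a.s.

*Proof.* Suppose that $u(s,\cdot)$ is affine with slope $y_0>0$ on $[a_1,a_2]$, and let $a_1<a<a_2$. Concavity and Lemma 5.1(b) give, for all $t$,
$$
\lambda(t,z)\ge y_0-C_a\omega(t,s)\ \ \text{for }z\le a,\qquad \lambda(t,z)\le y_0+C_a\omega(t,s)\ \ \text{for }z\ge a. \tag{10}
$$

(a) Suppose this happens for $s=0$. Take an optimal plan $(\tilde X,\tilde c)$ for an initial wealth $\tilde x\in(a_1,a)$. By Lemma 5.3, $\lambda(t_n,\tilde X_{t_n})\le y_0\xi_{t_n}$. By Lemma 3.3 and (10), $\tilde X_{t_n}>a$ for infinitely many $n$, almost surely. Thus $\tilde X_0\ge a$, which contradicts $\mathbb E\tilde X_0\le\tilde x$.

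So $u(0,\cdot)$ is strictly concave. Now $\mathbb E\,u(0,X_0)=u(0,x)$ and $\mathbb EX_0\le x$ force $X_0=x$.

(b) Take $s=T$. On the event $\{a_1<X_{T-}<a_2\}$, (10) gives $|Y_t-y_0|\le C\sqrt{T-t}$ for $t$ near $T$, with a random constant $C$. Hence $R_{T-}=y_0/\xi_T$. The inequality $R_t\ge R_{T-}$ then gives
$$y_0\,\xi_t/\xi_T\le y_0+C\sqrt{T-t}\qquad\text{for }t\in\mathbb D\text{ near }T .$$
Since $\limsup_{t\uparrow T}(B_T-B_t)/\sqrt{T-t}=\infty$ a.s., the event is null. Thus $X_{T-}$ is a.s. not interior to any interval on which $U_3^{**}$ is affine.

Since $G$ is a martingale and $\xi_T$ is $\mathcal G_{T-}$-measurable,
$$\mathbb E[U_3^{**}(X_T)\mid\mathcal G_{T-}]=U_3^{**}(X_{T-}),\qquad \mathbb E[X_T\mid\mathcal G_{T-}]\le X_{T-}.$$
If $X_{T-}=0$, then $X_T=0$. Otherwise take a supporting line of $U_3^{**}$ at $X_{T-}$. Its slope is positive, so $X_T$ has conditional mean $X_{T-}$ and lies in the contact interval of that line. As $X_{T-}$ is an endpoint of the interval, $X_T=X_{T-}$. ∎

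**Lemma 5.6.** The process (3) is a continuous $\mathbb Q$-local martingale.

*Proof. No money is discarded.* Let $A$ be the increasing process in the Doob-Meyer decomposition of (3). Then $(X+A,c)$ is a relaxed plan for $(0,x)$. By (9), $u(s,X_s+A_s)-u(s,X_s)$ is a nonnegative supermartingale starting at zero. Hence $A=0$.

*There are no downward jumps.* For $0<s<T$, continuity of $i$ gives
$$X_s=i(s,\xi_sR_{s+})\ge i(s,\xi_sR_{s-})=X_{s-}.$$
There is no jump at $T$, by Lemma 5.5(b).

*There are no upward jumps.* Fix $\delta>0$, and let $\tau$ be the time of the first jump of size at least $\delta$, with $\tau=\infty$ if there is none. A local martingale without downward jumps does not jump at predictable times. So $N=\mathbf 1_{[\tau,\infty)}$ has a continuous $\mathbb Q$-compensator $\Lambda$.

For $s_1<s_2$ in $\mathbb D$, let $M=(\Lambda-N)-(\Lambda-N)_{\cdot\wedge s_1}$ and $\rho=\tau\wedge s_2$. Then $M\ge0$ before $\tau$, and $M\ge-1$ always. For $\varepsilon<\delta/2$, the pair $(X+\varepsilon M,c)$ stopped at $\rho$ is a relaxed plan for $(0,x)$. By (9),
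$$\mathbb E[u(\rho,X_\rho+\varepsilon M_\rho)-u(\rho,X_\rho)]\le0 .$$
Put $\hat R=\lambda(\tau,X_\tau-\delta/2)/\xi_\tau$. Dividing by $\varepsilon$ and letting $\varepsilon\downarrow0$ gives
$$\mathbb E^{\mathbb Q}\big[R_{s_2}(\Lambda_{s_2}-\Lambda_{s_1});\,\tau>s_2\big]\le\mathbb E^{\mathbb Q}\big[\hat R;\,s_1<\tau\le s_2\big].$$
Sum over a dyadic partition and refine it. Since $\Lambda$ is continuous and is constant after $\tau$,
$$\mathbb E^{\mathbb Q}[R_{\tau-};\tau<T]=\mathbb E^{\mathbb Q}\int_0^TR_{s-}\,d\Lambda_s\le\mathbb E^{\mathbb Q}[\hat R;\tau<T].$$
On $\{\tau<T\}$, lower semicontinuity of $\lambda$ and strict concavity give $R_{\tau-}\ge\lambda(\tau,X_{\tau-})/\xi_\tau>\hat R$. So this event is null. ∎

The next lemma is the central step.

**Lemma 5.7.** Let $(X,c)$ and $(X',c')$ be optimal relaxed plans for $(0,x)$ and $(0,x')$, with the same filtration and the same $B$. Suppose that $X_0=x>0$ and $X_0'=x'>0$. Then
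$$\mathbb E^{\mathbb Q}[(X_s-X'_s)^+]\le e^{Ks}(x-x')^+,\qquad 0\le s\le T.$$

*Proof.* The difference $D=X-X'$ is a continuous semimartingale. Let $L$ be its local time at zero. We first show that $L=0$.

Fix $[s_1,s_2]\subset(0,T)$, and let $N_n$ be the number of downcrossings of $D$ from $2^{-n}$ to $0$ in this interval. The downcrossing theorem (Revuz and Yor, 1999, Theorem VI.1.10, after localization) states that
$$2^{-n}N_n\to\tfrac12(L_{s_2}-L_{s_1})\quad\text{in probability}. \tag{11}$$

The times at which these downcrossings begin and end form a countable family of stopping times. Almost surely, $R$ and $R'$ are decreasing along this family. At these times $Y$ and $Y'$ lie in a random compact subset of $(0,\infty)$, by Lemmas 5.3 and 5.1(b).

Since $D=i(\cdot,\xi R)-i(\cdot,\xi R')$, estimate (8) gives a random $\kappa>0$ such that, at these times and for all $n\ge1$,
$$D\ge2^{-n}\quad\Longrightarrow\quad|R-R'|\ge\kappa\,2^{-n}/n .$$
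On the other hand, $D=0$ implies $R=R'$, because both equal $\lambda(s,X_s)/\xi_s$.

Consider the positive excursions of $D|_{[s_1,s_2]}$ that end at a zero. Exactly $N_n-N_{n-1}$ of them have height in $[2^{-n},2^{1-n})$. During each of these, $R-R'$ changes by at least $\kappa2^{-n}/n$. Different excursions do not overlap, so
$$\kappa\sum_{n\ge1}(N_n-N_{n-1})\frac{2^{-n}}n\le\lambda(0,x)+\lambda(0,x').$$
Since $\sum_{n\ge m}2^{-n}/n\le2^{1-m}/m$, it follows that $\sum_n2^{-n}N_n/n<\infty$ a.s.

The averages
$$\frac1{\log m}\sum_{n\le m}\frac{\min(1,2^{-n}N_n)}{n}$$
therefore tend to zero a.s. By (11), they also tend in $L^1$ to $\min(1,\frac12(L_{s_2}-L_{s_1}))$. Hence $L_{s_2}=L_{s_1}$, and $L=0$ by continuity.

On $\{D>0\}$ we have $Y\le Y'$, and so $c\ge c'$ by Lemma 5.4. Tanaka's formula and Assumption 2(i) now show that $e^{-Ks}D_s^+$ is a nonnegative $\mathbb Q$-local supermartingale. This proves the claim. ∎

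*Proof of Theorem 4.2(ii).* Strict concavity was shown in Lemmas 5.2 and 5.5(a).

Take an optimal relaxed plan for $(0,x_0)$. Its wealth $X$ is continuous and starts at $x_0$, and $c_s=I_2(s,\lambda(s,X_s))$. In particular, the local martingale (3), which we call $M$, is an adapted functional of $X$.

Construct $(B,X,X')$ so that, given $B$, the paths $X$ and $X'$ are independent and each has the conditional law of the original wealth. These conditional laws are the same under $\mathbb P$ and $\mathbb Q$. The increments of $B$ after $s$ are independent of $\mathcal G_s$, so the conditional law of $X'|_{[0,s]}$ depends only on $B|_{[0,s]}$.

Hence, in an expectation against a functional of $(B,X)$, a bounded functional of $X'|_{[0,s]}$ can be replaced by a bounded functional of $B|_{[0,s]}$. It follows that $B_s+\vartheta s$ and $M$, localized by their own exit times, remain $\mathbb Q$-martingales in the filtration of $(B,X,X')$. By symmetry the same holds for $M'$, and by Lévy's theorem $B$ remains a Brownian motion under $\mathbb P$.

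Both copies are thus optimal relaxed plans, and Lemma 5.7 gives $X=X'$. Two conditionally independent copies coincide only if their conditional law is a point mass. So $X$ is an adapted functional of $B$, and we may realize it on the space of Section 2.

Martingale representation gives $dM_s=\phi_s(dB_s+\vartheta\,ds)$. Then (2) holds with
$$\boldsymbol\pi=\phi\,(\boldsymbol\sigma^\top)^{-1}\boldsymbol\theta/\vartheta. \tag{12}$$
Since $U_2=U_2^{**}$ at the points $I_2(s,y)$, this strategy earns $u(0,x_0)$ in (1), and so it is optimal. The two inequalities follow from Lemma 5.7. ∎

*Proof of Theorem 4.2(i).* The weight $f\mathbf 1_{[h,T]}$ satisfies (T), so for this weight the value of (1) equals the relaxed value. By (4), replacing $f$ by it changes each value by at most $C(1+x_0^p)F(h)$. Letting $h\downarrow0$ shows that (1) has value $u(0,x_0)$.

Every optimal strategy is therefore an optimal relaxed plan. Lemma 5.7 determines its wealth, Lemma 5.4 its consumption, and (2) its portfolio. ∎

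*Proof of Theorem 4.3.* The inequalities are Lemma 5.3. Apply them at the first zero of $X^*$ and use Lemma 5.1(c) to see that $X^*>0$ on $[0,T)$. Strict concavity then gives $X_t^*=i(t,Y_t)$. Part (ii) follows from Lemma 5.4, since $u(t,\cdot)$ has only countably many kinks. ∎

### 5.3. Proof of Theorem 4.2(iii)

Suppose that an optimal strategy exists for $x_0=1-\varepsilon$, with $\varepsilon$ small. Its consumption is zero by Lemma 5.4. Let $X$ be its wealth, and let $\tau>0$ be the first time that $X=1$. Put $y=\lambda(0,x_0)$, which lies in $[\lambda(0,1),\lambda(0,1/2)]$. The constants below do not depend on $\varepsilon$.

*Step 1: the multiplier before $\tau$.* Let $0<t\le\varepsilon$ and $\rho=\tau\wedge t$. Before $\tau$, wealth is bounded and earns no running reward. By Lemma 5.1(a), $v(s,y\xi_s)$ is a supermartingale. Hence
$$v(0,y)=\mathbb E[u(\rho,X_\rho)-y\xi_\rho X_\rho]\le\mathbb E\,v(\rho,y\xi_\rho)\le v(0,y).$$
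Equality holds throughout, so
$$X_\rho=i(\rho,y\xi_\rho),\qquad v(0,y)=\mathbb E\,v(\rho,y\xi_\rho). \tag{13}$$

*Step 2: the multiplier at the target.* Call $t\in(0,\varepsilon]$ *good* if $\mathbb P(\tau<t)\le1/4$. We claim that for small $\varepsilon$ and every good $t$,
$$i(t,y')=1\quad\Longrightarrow\quad y'\le y-\frac{F(t)}{32\varepsilon}. \tag{14}$$

By (13), (7) and the monotonicity of $v$ in time,
$$v(0,y)\le\tfrac34v(t,y)+\tfrac14v(0,y)+C\sqrt t .$$
Holding wealth at $1$ shows that $u(t,1)+F(t)\le u(0,1)\le v(0,y)+y$. So the convex function $g(z)=v(t,z)-u(t,1)+z$ satisfies $g(y)\ge F(t)-C\sqrt t$. Its derivative is $1-i(t,z)$.

For a suitable $C$, the event $\{\tau\ge t,\ |\xi_t-1|\le C\sqrt t\}$ has $\mathbb P$-probability at least $1/2$. For small $\varepsilon$ it then has $\mathbb Q$-probability at least $1/4$. Since $\mathbb E^{\mathbb Q}[1-X_\rho]=\varepsilon$, we also have $\mathbb Q(1-X_\rho>8\varepsilon)\le1/8$. By (13), there is thus a number $z$ with
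$$|z-y|\le C\sqrt t,\qquad 0\le g'(z)\le8\varepsilon .$$

By Lemma 3.3, $\sqrt t=o(F(t))$. Together with (7), this gives $g(z)\ge F(t)/2$ for small $\varepsilon$. If $i(t,y')=1$, then
$$0=g(y')\ge g(z)+g'(z)(y'-z).$$
Hence $z-y'\ge F(t)/(16\varepsilon)$, and (14) follows.

*Step 3: the contradiction.* The good times form an interval $(0,t^*]$. On $\{\tau\le t^*\}$, (13) gives $i(\tau,y\xi_\tau)=1$. By (14) and Lemma 3.3,
$$\mathbb P(\tau\le t^*)\le\mathbb P\Big(\sup_{0<t\le T}\frac{|\xi_t-1|}{F(t)}\ge\frac1{32\varepsilon y}\Big)<\frac14$$
for small $\varepsilon$. If $t^*<\varepsilon$, slightly larger times would also be good. So $t^*=\varepsilon$.

Apply (14) with $t=\varepsilon$ and $y'=\lambda(\varepsilon,1)>0$. This gives $F(\varepsilon)\le32\varepsilon y$, which is false for small $\varepsilon$ because $F(\varepsilon)/\sqrt\varepsilon\to\infty$. ∎

### 5.4. Proof of Theorem 4.4

Fix $t<T$ and $x>0$. Theorems 4.2-4.3 apply to the problem started at $(t,x)$, since $f$ is bounded on $[t,T]$ when $t>0$. Let $(X,c)$ be its optimizer, and write $Z=Z_{t,\cdot}$ and $Y=\lambda(\cdot,X)$.

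*Step 1: propagation of supergradients.* For a supergradient $y$ of $u(t,\cdot)$ at $x$, define
$$
\beta=\exp\int_t^\cdot\partial_xb(s,X_s)\,ds,\qquad \hat Y^y=\frac Z\beta\Big(y-\int_t^\cdot\frac{\beta_s}{Z_s}f(s)\,\partial_xU_1(s,X_s)\,ds\Big).
$$
Let $\tau<T$ be a stopping time up to which $X$ and $Z$ stay in a compact subset of $(0,\infty)$. We claim that
$$X_\tau=i(\tau,\hat Y_\tau^y). \tag{15}$$

Let $\eta$ be bounded and $\mathcal G_\tau$-measurable, and let $M_s=\mathbb E^{\mathbb Q}[\eta\mid\mathcal G_s]$. On $[t,\tau]$, solve pathwise
$$\dot e=b(\cdot,X+\varepsilon\beta M+e)-b(\cdot,X)-\varepsilon\,\partial_xb(\cdot,X)\beta M,\qquad e_t=0 .$$
By Gronwall's lemma, $e/\varepsilon$ is bounded and tends to zero as $\varepsilon\downarrow0$. For small $\varepsilon$, the pair $(X+\varepsilon\beta M+e,c)$ stopped at $\tau$ is a relaxed plan for $(t,x+\varepsilon\mathbb E^{\mathbb Q}\eta)$.

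Apply (9), divide by $\varepsilon$, and let $\varepsilon\downarrow0$. Writing $u'(\cdot\,;\cdot)$ for the directional derivative in wealth, we obtain
$$
y\,\mathbb E^{\mathbb Q}\eta\ge\mathbb E\Big[u'(\tau,X_\tau;\beta_\tau\eta)+\int_t^\tau f(s)\,\partial_xU_1(s,X_s)\beta_sM_s\,ds\Big].
$$
This is the same as $\mathbb E[\beta_\tau\eta\hat Y^y_\tau]\ge\mathbb E[u'(\tau,X_\tau;\beta_\tau\eta)]$. Taking $\eta$ of each sign shows that $\hat Y_\tau^y$ is a supergradient of $u(\tau,\cdot)$ at $X_\tau$. This is (15).

*Step 2: proof of (i).* Let $\tau_h$ be the minimum of $t+h$ and the exit time of $Z$ from $(1/2,2)$. By Lemma 5.1(c), there is a compact interval in $(0,\infty)$ whose interior contains $i(t,[y/2,2y])$. Up to $\tau_h$, and for as long as $X$ stays in this interval,
$$|\hat Y^y-yZ|\le C\big(F(t+h)-F(t)+h\big). \tag{16}$$
By (15) and the continuity of $i$, for small $h$ the wealth cannot reach the boundary of the interval by time $\tau_h$. So (15) and (16) hold up to $\tau_h$.

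Suppose that the superdifferential at $x$ is $[y_1,y_2]$ with $y_1<y_2$. Then $i(t+h,\hat Y^{y_1}_{t+h})=i(t+h,\hat Y_{t+h}^{y_2})$ on $\{\tau_h=t+h\}$. On this event the law of $Z_{t+h}$ has support $[1/2,2]$. Letting $h\downarrow0$ gives
$$i(t,zy_1)=i(t,zy_2)\qquad\text{for all }z\in(1/2,2).$$
For $z$ slightly below $1$ the right side equals $x$. Then $zy_1<y_1$ is a supergradient at $x$, a contradiction.

So $u(t,\cdot)$ is differentiable, and (15) gives $Y=\hat Y^y$ on $[t,T)$. Itô's formula yields the stated dynamics.

*Step 3: proof of (ii).* Let $t>0$, $y>0$, $x=i(t,y)$ and $\tau=\tau_h$. Both $X$ and $c$ are bounded up to $\tau$. The martingale properties of $G$ and (3) give
$$
v(t,y)=\mathbb E\Big[u(\tau,X_\tau)-yZ_\tau X_\tau+\int_t^\tau\big(\ell(s,X_s,c_s)+yZ_s(b(s,X_s)-c_s)\big)\,ds\Big].
$$
By (16), $|Y-yZ|\le Ch$. So the integrand is $H(s,X_s,Y_s)+O(h)$. By (8),
$$u(\tau,X_\tau)-yZ_\tau X_\tau=v(\tau,yZ_\tau)+o(h).$$
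The probability of $\{\tau<t+h\}$ is exponentially small in $1/h$, so $\mathbb E\,v(\tau,yZ_\tau)=P_hv(t+h,y)+o(h)$.

The function $H$ is locally Lipschitz in $(x,y)$, uniformly for times away from zero. Hence almost every $t$ is a Lebesgue point of $H(\cdot,x,y)$ for all $(x,y)$ at once. For such $t$ and all $y$,
$$\lim_{h\downarrow0}\frac{v(t,y)-P_hv(t+h,y)}h=\hat H(t,y):=H(t,i(t,y),y).$$

Now fix any $t\in[0,T)$. By Lemma 5.1(a), the map $s\mapsto P_{s-t}v(s,y)$ is absolutely continuous. By dominated convergence its derivative is $-P_{s-t}\hat H(s,y)$ for almost every $s$. Integrating and using $v(T,\cdot)=V_3$ gives (5).

*Step 4: proof of (iii).* By (6), $0\le\hat H\le C(1+f)w$. By (8), $\hat H$ is $\frac12$-Hölder in $y$, locally uniformly on $(0,T)\times(0,\infty)$. The Gaussian kernel therefore gives $|\partial_{yy}P_h\hat H(s,\cdot)|\le Ch^{-3/4}$ locally.

This bound is integrable in $h$, and the part of (5) with $s-t$ bounded away from zero is smooth in $y$. So (5) can be differentiated twice under the integral, and $\partial_yi=-\partial_{yy}v$ is continuous.

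Finally, following Gozzi and Russo (2006), write
$$X^*_{s'}-X^*_s=\big[i(s',Y_{s'})-i(s',Y_s)\big]+\big[i(s',Y_s)-i(s,Y_s)\big].$$
The second bracket is known at time $s$, and it is uniformly small along fine partitions of a compact subinterval of $(0,T)$. It contributes nothing to the covariation with $B$. Hence
$$\phi_s\,ds=d[X^*,B]_s=-\vartheta Y_s\,\partial_yi(s,Y_s)\,ds .$$
Substituting in (12) completes the proof. ∎

## 6. Examples and Economic Insight

Consider the upper semicontinuous version of the utility in the example of Liu, Schied and Shen (2026):
$$U(x)=(1+\log x)\mathbf 1_{\{x\ge1\}},\qquad U^{**}(x)=x\ \text{ on }[0,1].$$
Let $b=0$, and let the investor maximize $\mathbb E[U(X_{\zeta\wedge T})]$ for an independent Weibull time $\zeta$ with $F(t)=1-\exp(-t^k)$. Condition (T) holds exactly when $k\ge1/2$. Theorem 4.2 gives two regimes.

- If $k\ge1/2$, every initial wealth has exactly one optimal portfolio.
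- If $k<1/2$, there is no optimal portfolio for initial wealth slightly below $1$.

The exact boundary lies at the scale of the iterated logarithm. If $F(t)=\sqrt t\,(\log\log(1/t))^\gamma$ near zero, then (T) holds if and only if $\gamma<1/2$.

The threshold reflects a trade-off. An investor below the target wants to gamble. Spreading the gamble over a period $h$ earns a risk premium of order $\sqrt h$, but she may be evaluated before it ends, which happens with probability $F(h)$. When early evaluation is too likely, she wants the gamble to be instantaneous, and no portfolio provides that.

Even in the first regime, concavification gives the wrong value. For $x_0<1$ the optimal wealth spends a positive time in $(0,1)$, where $U<U^{**}$. The concavified problem therefore has a strictly larger value.

The risk premium cannot be dropped. If $\boldsymbol\theta=0$ and $x_0<1$, every strategy satisfies
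$$\mathbb E[U(X_{\zeta\wedge T})]<\mathbb E[U^{**}(X_{\zeta\wedge T})]\le x_0 .$$
Large positions, held until wealth reaches $0$ or $1$, approach the value $x_0$. So no optimizer exists for any $k$.

For a second example, take $f=0$ and the convex-concave return $b(x)=Ax^2/(1+x^2)$ with $A>0$. Returns of this shape underlie the thresholds studied by Skiba (1978). Theorems 4.2-4.4 apply for every $\boldsymbol\theta\ne0$. On a finite horizon, unrestricted access to any risk premium thus makes the optimal plan unique. Optimal wealth is monotone in initial wealth and Lipschitz in $L^1(\mathbb Q)$, so there is no threshold at which it jumps.

## Appendix: Auxiliary Proofs

*Proof of Lemma 3.2.*

*Compactness.* Let $x_n\to x$, and let $(B^n,X^n,c^n)$ be relaxed plans for $(t,x_n)$ whose rewards converge. We construct a plan for $(t,x)$ whose reward is at least the limit. We work under the measures $\mathbb Q$.

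Extend $\hat X_s^n=e^{-Ks}X_s^n$ as a constant beyond $T$. These processes are nonnegative supermartingales with bounded initial means. By Theorem 4 of Meyer and Zheng (1984), such a sequence has a subsequence that converges in law to a càdlàg process, for the topology of convergence in measure on paths.

Encode consumption by $\nu^n=ds\,\delta_{c^n_s}(da)$. This lies in the compact set of measures on $[t,T]\times[0,\infty]$ whose first marginal is Lebesgue measure.

By Skorokhod representation along a further subsequence, we may assume that $B^n\to B$ uniformly and $\nu^n\to\nu=ds\,\nu_s(da)$ weakly, almost surely. We may also assume that $X_s^n\to X_s$ a.s. for each $s$ in a set $S$ of full measure. Because of the constant extension, we can take $T\in S$. Put $c_s=\int a\,\nu_s(da)$, and use the augmented right-continuous filtration generated by $(B,X,\nu)$.

Fix $s_1<s_2$ in $S$. Let $\Psi\ge0$ be a bounded continuous function of $(B,\nu)$ up to time $s_1$ and of finitely many values of $X$ on $S\cap[t,s_1]$. Suppose that $\Psi$ vanishes for large $X_{s_1}$. Each approximating plan satisfies
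$$
\mathbb E^{\mathbb Q}\Big[\Psi\Big(\hat X_{s_2}+\int_{s_1}^{s_2}e^{-Ks}\big(c_s+KX_s-b(s,X_s)\big)\,ds\Big)\Big]\le\mathbb E^{\mathbb Q}[\Psi\hat X_{s_1}].
$$
The integrand is nonnegative, so the inequality passes to the limit by Fatou's lemma. Right-continuity extends it to all times, and integration by parts shows that (3) is a local supermartingale. Fatou's lemma also gives $\mathbb EX_t\le x$. Independence of the future increments of $B$ from the past passes to the limit as well. So the limit is a relaxed plan for $(t,x)$.

By (4) with $p'>p$, large utility values contribute uniformly little to the rewards. We may therefore truncate the utilities at a fixed level. The densities $(Z^n_{t,T})^{-1}$ converge in $L^1(\mathbb Q)$, and upper semicontinuity handles the terms with $U_1$ and $U_3$.

Since the first marginal of $\nu^n$ is fixed, the integrals of bounded functions that are measurable in $s$ and continuous in $a$ converge. This handles $U_2^{**}$, and Jensen's inequality replaces $\nu_s$ by its mean $c_s$. The reward of the limit plan is thus at least the limit of the rewards.

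*(a)* Compactness gives attainment and upper semicontinuity of $u(t,\cdot)$. Choosing between two plans by an initial coin toss gives concavity, and continuity on $[0,\infty)$ follows. The growth bound follows from (4). At $t=T$, concavity and Jensen's inequality give $u(T,\cdot)=U_3^{**}$.

If $(X,c)$ is optimal for $(t,x)$, then $(X+k,c)$ is a plan for $(t,x+k)$. For large $k$ it has a strictly larger reward, because $U_3$ has no maximum. By concavity, $u(t,\cdot)$ is strictly increasing.

*(b)* Take a plan for $(s_1,a)$, a time $s_2>s_1$ and $\delta>0$. Choose independent optimal plans for $(s_2,k\delta)$, $k=0,1,\dots$. On $\{k\delta\le X_{s_2}<(k+1)\delta\}$, switch at time $s_2$ to the $k$-th plan and to its Brownian motion. The result is a plan for $(s_1,a)$. Letting $\delta=2^{-n}\downarrow0$ gives
$$\mathbb E\Big[\int_{s_1}^{s_2}\ell(s,X_s,c_s)\,ds+u(s_2,X_{s_2})\Big]\le u(s_1,a).$$

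Now take any plan for $(t,x)$. Apply this inequality to its restriction to $[s_1,T]$, conditioned on an event of $\mathcal G_{s_1}$ contained in $\{X_{s_1}\le a\}$. Letting $a$ run through the rationals shows that $G$ is a supermartingale.

Jensen's inequality gives $\mathbb EG_t\le u(t,x)$, and $\mathbb EG_T$ is at least the reward. For an optimal plan the mean of $G$ is therefore constant. ∎

*Proof of Lemma 3.3.* Let $a_n=F(t_n)^2/t_n$. On $[t_{n+1},t_n]$ we have $a_{n+1}/2\le F(t)^2/t\le2a_n$. So (T) holds if and only if $\sum_ne^{-\kappa a_n}=\infty$ for every $\kappa>0$.

Suppose that (T) holds. For each $m>0$, the events $\{B_{t_n}-B_{t_{n+1}}>m\,\omega(0,t_n)\}$ are independent. Their probabilities are at least a positive constant times $e^{-4m^2a_n}$. By the Borel-Cantelli lemma, $\limsup_n|B_{t_n}|/\omega(0,t_n)=\infty$ a.s. Symmetry and Blumenthal's zero-one law allow us to remove the absolute value. The first claim follows from $\log\xi_t\le-\vartheta B_t$ and $\xi_t\to1$.

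Suppose instead that $\sum_ne^{-\kappa a_n}<\infty$ for some $\kappa$. Then $a_n\to\infty$, so $F(t)/\sqrt t\to\infty$. Moreover,
$$\mathbb P\Big(\sup_{t\le t_{n-1}}|B_t|>2\sqrt\kappa\,F(t_n)\Big)\le2e^{-\kappa a_n}.$$
By the Borel-Cantelli lemma, $|B_t|/F(t)$ is a.s. bounded on $(0,T]$. Hence so is $|\xi_t-1|/F(t)$. ∎
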